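# A SHORT PROOF OF THE CONVERGENCE RATES OF FUNCTIONAL PARALLEL TRANSPORT UNFOLDING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Functional parallel transport unfolding estimates geodesic distances from noisy curves sampled on an unknown manifold. We give a short, self-contained proof of the convergence theorem of Tan, Zang and Yin (2024). We take the manifold to be compact, smooth and geodesically convex, the second derivatives of the curves to be uniformly bounded, and the kernel to be nonnegative. The main step is that a nearly shortest path unfolds into a nearly straight one. Three of the five original manifold conditions become unnecessary, and, for a fixed pair of individuals, the curvature term disappears from the distance bound. The transport bound holds, as originally stated, up to an orthogonal change of basis. This change can be chosen independently of the starting point if the neighborhoods are not too small, or if the density is Lipschitz and the points are away from the boundary.

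*Key words and phrases:* Cartan development, geodesic distance, manifold learning, measurement error, path straightening.

## 1. Introduction

Samples of curves often vary along a few nonlinear directions, in which case geodesic distance is a natural measure of proximity. Isomap (Tenenbaum, de Silva and Langford (2000)) and its functional version (Chen and Müller (2012)) estimate this distance by the length of a shortest path in a neighborhood graph. Budninskiy et al. (2019) instead unfold the path into a tangent space and measure its chord. Tan, Zang and Yin (2024), henceforth TZY, adapt this method to discretely observed noisy curves, and call it functional parallel transport unfolding (FPTU). Their Theorem 1 gives rates for the estimated parallel transport and for the estimated distance.

The theory of TZY builds on three earlier analyses. Singer and Wu (2012, Theorems B.1 and B.2) derive expansions for local principal component analysis (PCA) and for the alignment of neighboring frames. Lin and Yao (2020) study local PCA for contaminated functional data. Budninskiy et al. (2019) assume that the graph path stays in a thin tube around the geodesic, and accumulate the effect of curvature patch by patch. This description follows the main text of TZY; we have not consulted their online supplement.

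Our proof uses none of these results. It rests on two observations. First, if the unfolding of a path is not straight, then the path can be shortened by a proportional amount. A graph geodesic is already nearly shortest, so its unfolding is nearly straight, and no tube is needed. Second, rotating the edges of a nearly straight polygon changes its chord only to second order. A crude tangent space estimate therefore suffices, and it requires no eigenfunction expansion. Beyond elementary geometry, the external tools are the Jacobi equation and two concentration inequalities.

Several ingredients are borrowed. The shortening direction is the path-straightening gradient of Klassen and Srivastava (2006); see also Samir et al. (2012). The bound on the graph distance follows Bernstein et al. (2000). Local PCA is analyzed through covariance concentration by, among others, Aamari and Levrard (2018) and Lim, Oberhauser and Nanda (2021). The cancellation of a symmetric second-order term in frame alignment is known for exact subspaces; see Zhang (2026, Lemma 6.1). The bounds on local linear weights are standard (Tsybakov (2009)).

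Section 2 recalls the estimator, Section 3 states the conditions and results, and Section 4 discusses their scope. All proofs are in the Supplementary Material included below.

## 2. Nonlinear Dimension Reduction

### 2.1. Model and data

Let $\mathcal M$ be a $d$-dimensional submanifold of $L^2=L^2([0,1])$, with geodesic distance $d_g$. The curves $X_1,\dots,X_n$ are independent copies of a random element $X$ of $\mathcal M$, and we observe

$$Y_{i,j}=X_i(T_{i,j})+\epsilon_{i,j},\qquad j=1,\dots,J_i,$$

where $J_i\asymp J$ uniformly in $i$. The times are i.i.d. with density $f_T$, and the errors are i.i.d. with mean zero and variance $\sigma^2<\infty$.

Given a kernel $\mathcal K$ and a bandwidth $b$, put $\mathcal K_b=\mathcal K(\cdot/b)/b$ and $q_t(s)=(1,(s-t)/b)^T$. For a distribution function $F$, let $M_F(t)=\int\mathcal K_b(s-t)q_t(s)q_t(s)^T\,dF(s)$. With $F_i$ the empirical distribution function of the times of curve $i$, the local linear estimator is

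$$\hat X_i(t)=(1,0)\,M_{F_i}(t)^{-1}\frac1{J_i}\sum_{j}\mathcal K_b(T_{i,j}-t)\,q_t(T_{i,j})\,Y_{i,j}. \tag{2.1}$$

A ridge modifies (2.1) when $|\det M_{F_i}(t)|<\lambda$. Its form plays no role here.

### 2.2. Functional parallel transport unfolding

A *frame* is an orthonormal $d$-tuple in $L^2$, viewed as an isometry $\Phi:\mathbb R^d\to L^2$. Thus, $\Phi^*u$ lists the inner products of $u$ with the members of the frame. We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

Let $\hat\Gamma_i$ be the empirical covariance operator of the $K_{\rm PCA}$ nearest neighbors of $\hat X_i$. Its leading $d$ eigenfunctions form a frame $\hat\Phi_i$ with range $\hat T_i\mathcal M$. The same construction applied to the true curves gives $\tilde\Phi_i$. The discrete parallel transport is

$$\hat R_{\ell,k}\in\operatorname*{argmin}_{R\in\mathcal O(d)}\|\hat\Phi_k-\hat\Phi_\ell R\|_{\rm F}.$$

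Its target is the parallel transport $\mathcal P_{\ell,k}$ from $T_{X_k}\mathcal M$ to $T_{X_\ell}\mathcal M$ along a shortest geodesic.

The graph $G$ links two smoothed curves when each is among the $K$ nearest neighbors of the other, and weights the edge by their $L^2$ distance. A *geodesic path* is a shortest path in $G$. Ties are broken by index among neighbors, and in favor of fewer edges among paths. For a geodesic path $(i=i_0,\dots,i_m=j)$, define

$$\hat D=\Big\|\sum_{s=1}^m\hat R_{i_m,i_{m-1}}\cdots\hat R_{i_{s+1},i_s}\,\hat\Phi_{i_s}^*(\hat X_{i_s}-\hat X_{i_{s-1}})\Big\|. \tag{2.2}$$

This does not depend on the orthonormal bases chosen in the spaces $\hat T_{i_s}\mathcal M$. The estimator $\hat d_g(\hat X_i,\hat X_j)$ averages (2.2) over the two directions of the path.

## 3. Theoretical Properties

As in TZY, $h=h_{\rm PCA}$ is the maximal radius of the PCA neighborhoods, and $h=O\{(K_{\rm PCA}/n)^{1/d}\}$. Formally, $h$ is a deterministic sequence of this order that bounds all $n$ radii with probability tending to one. We retain the following conditions of TZY.

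**Condition A.**

(A1) $X$ is twice continuously differentiable, and $\|X''\|_\infty=O_p(1)$.

(A2) $f_T$ is twice continuously differentiable and bounded away from zero on $[0,1]$.

(A3) $\mathcal K$ is supported on $[-1,1]$, has a bounded derivative, and satisfies $\int\mathcal K=1$ and $\int u\mathcal K(u)\,du=0$.

(A4) $J\to\infty$, $b\asymp J^{-1/5}$ and $\lambda=O(J^{-2})$.

**Condition B.**

(B1) The density $f_X$ of $X$ on $\mathcal M$ is bounded away from zero and infinity.

(B2) $h\to0$ and $h\gtrsim\max\{J^{-2/5+\epsilon},n^{-1/(d+2)}\}$ for some fixed $\epsilon>0$.

We omit their Conditions (B3)–(B5). These require well-conditioned overlaps of frames, a tube of width $h_d$ containing the path, and an expansion of projected chords. On the other hand, we spell out some regularity that TZY do not list.

**Condition C.**

(C1) $\mathcal M$ is compact, connected and smooth. If it has a boundary, it is a smoothly bounded domain in a submanifold $\mathcal M'$ without boundary, and any two of its points are joined within $\mathcal M$ by a shortest geodesic of $\mathcal M'$.

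(C2) The bound in (A1) is uniform on $\mathcal M$, the kernel is nonnegative, and the curves, times and errors are independent.

Condition C is our reading of the original setting. Condition (C1) provides uniform geometric constants and the true geodesics to which (B4) and (B5) refer. Without uniformity, the bound in (A1) would hold for every finite random variable. Nonnegative weights make (2.1) a least squares fit.

Put $\theta=h^{2/3}+J^{-1/2}h^{-1}$. Condition (B2) gives $\theta=O(h^{1/4})$.

**Theorem 1.** *Assume Conditions A, B and C. The indices $k,\ell,i,j$ may depend on $n$ and on the true curves, but not on the times or errors.*

*(I) Let $d_g(X_k,X_\ell)=O(h_g)$. There is $R_0\in\mathcal O(d)$ such that, for all $u_k\in\hat T_k\mathcal M$ and $u_{k0}\in T_{X_k}\mathcal M$ with $\|u_{k0}\|=O(1)$ and $\|u_k-u_{k0}\|=O(h)$,*

$$\hat R_{\ell,k}\hat\Phi_k^*u_k=(\tilde\Phi_\ell R_0)^*\mathcal P_{\ell,k}u_{k0}+O_p(h+h_g^3). \tag{3.1}$$

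*Moreover, $R_0=U_\ell+O_p(\theta^{3/2}+h_g^3)$, where $U_\ell\in\mathcal O(d)$ does not depend on $k$.*

*(II) Let $(i=i_0,\dots,i_m=j)$ be a geodesic path with $i\ne j$ and $\max_s d_g(X_{i_{s-1}},X_{i_s})=O(h_g)$. For a constant $C$, with probability tending to one,*

$$|\hat d_g(\hat X_i,\hat X_j)-d_g(X_i,X_j)|\le C\{m^2h+mh_g^3+\theta^2d_g(X_i,X_j)\}. \tag{3.2}$$

*For fixed $i$ and $j$,*

$$\hat d_g(\hat X_i,\hat X_j)=d_g(X_i,X_j)+O_p(m^2h+mh_g^3). \tag{3.3}$$

Equation (3.1) is part (I) of the theorem of TZY, with their orthogonal transformation applied to the frame that occurs in the formula. For two given individuals, (3.3) implies their rate $O_p\{m^2(h+h_g^3+h_gh_d^2\kappa_s)\}$, where $\kappa_s$ is the maximal absolute sectional curvature.

With an unrestricted $R_0$, (3.1) alone says little about transport, which is why we also bound $R_0-U_\ell$. The next result removes the dependence on $k$ altogether. It is not used in the proof of Theorem 1.

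**Proposition 1.** *In the setting of Theorem 1(I), equation (3.1) holds with $R_0=U_\ell$ if either (a) $h\gtrsim J^{-3/10}$, or (b) $f_X$ is Lipschitz and $X_k$ and $X_\ell$ are at distance at least $h^{1/3}$ from the boundary of $\mathcal M$, if there is one.*

**Remark 1.** When $i$ and $j$ vary with $n$, (3.2) still gives the rate of TZY if $m^2h_g\gtrsim1$ or $h\gtrsim J^{-3/8}$. Indeed, its last term is $O(mh_g\theta^2)$, which is both $O(m^2h+h_g^2)$ and $O\{m(h_g^3+\theta^3)\}$.

## 4. Discussion

The proof compares FPTU with Isomap. By Lemma 4, the error of an exactly unfolded path is at most a constant times its excess length. The position of the path relative to the true geodesic never enters, so $h_d$ is absent from (3.3).

Two stronger readings of the original theorem are established here only in part. If $R_0$ must be independent of $k$ and neither condition of Proposition 1 holds, our bound in (3.1) has the extra term $(J^{1/2}h)^{-3/2}$. If the two individuals approach each other and neither condition of Remark 1 holds, the last term of (3.2) remains. We have not determined whether these terms can be removed.

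## Supplementary Material

Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$ or on the points considered. Let $\Pi_x$ be the orthogonal projection onto $T_x\mathcal M$, and let $N_x=I-\Pi_x$. By compactness, for $x,y\in\mathcal M$,

$$\|x-y\|\le d_g(x,y)\le C\|x-y\|,\qquad \|N_x(y-x)\|\le C\|y-x\|^2.$$

Also, $y\mapsto\Pi_x(y-x)$ is a smooth chart, with uniform bounds, on a neighborhood of $x$ of fixed radius. By (B1), any $L^2$ ball of radius $r$ contains $X$ with probability at most $Cr^d$. The probability is at least $cr^d$ if the center is in $\mathcal M$ and $r\le\operatorname{diam}\mathcal M$.

We use two published inequalities.

* The empirical distribution function of $J$ i.i.d. variables deviates from the true one by more than $\delta$ in supremum norm with probability at most $2e^{-2J\delta^2}$ (Massart (1990)).
* Let $Z_j$ be independent centered elements of a separable Hilbert space, with $\|Z_j\|\le a$ and $\sum E\|Z_j\|^2\le v$. Then $\mathbb P(\|\sum Z_j\|\ge s)\le2\exp\{-s^2/(2v+2as/3)\}$. This Bernstein inequality follows from Pinelis (1994, Theorem 3.4).

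### Supplement A. Smoothing and tangent spaces

Let $\mathcal D_i$ denote the times and errors of curve $i$.

**Lemma 1.** *There are a deterministic linear operator $B$, and events $\Omega_i$ and functions $\xi_i$ determined by $\mathcal D_i$, such that $\mathbb P(\Omega_i^c)=O(h^{d+2})$ and*

$$\hat X_i=X_i+BX_i+\xi_i+O(h^{5/3})\quad\text{on }\Omega_i.$$

*Uniformly over $i$, unit vectors $\nu\in L^2$, and $x,y\in\mathcal M$,*

$$E\|\xi_i\|^2=o(h^2),\quad E\langle\xi_i,\nu\rangle^2\le C/J,\quad \|Bx\|=o(h),\quad \|B(x-y)\|\le Ch^{2/3}\|x-y\|.$$

*Proof.* Let $F$ be the distribution function of the times. Define

$$\mathcal S_Fx(t)=(1,0)M_F(t)^{-1}\int\mathcal K_b(s-t)q_t(s)x(s)\,dF(s),\qquad B=\mathcal S_F-I,$$

and define $\mathcal S_{F_i}$ likewise. The kernel has positive mass on each side of zero, so $M_F(t)\ge cI$. The integral kernel of $\mathcal S_F$ is thus bounded by $Cb^{-1}1\{|s-t|\le b\}$, and $\|B\|\le C$.

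Both smoothers reproduce linear functions. Their errors at $t$ are therefore obtained by applying them to $r_t(s)=x(s)-x(t)-x'(t)(s-t)$. On $|s-t|\le b$, this function has supremum and total variation $O(b^2)$. Hence $\|Bx\|\le Cb^2=o(h)$.

Put $\delta=J^{-7/15}$ and $\Omega_i=\{\|F_i-F\|_\infty\le\delta\}$. Then $\mathbb P(\Omega_i^c)\le2\exp(-cJ^{1/15})=O(h^{d+2})$. On $\Omega_i$, integration by parts gives

$$M_{F_i}-M_F=O(\delta/b)=o(1),\qquad \int\mathcal K_b(s-t)q_t(s)r_t(s)\,d(F_i-F)(s)=O(\delta b).$$

Thus the ridge is inactive, and $\mathcal S_{F_i}x-\mathcal S_Fx=O(\delta b)=O(J^{-2/3})=O(h^{5/3})$.

On $\Omega_i$, let $\xi_i=\sum_j\epsilon_{i,j}W_j$, where the $W_j$ are the weights in (2.1). Elsewhere, set $W_j=\xi_i=0$. Since $|W_j(t)|\le CJ^{-1}\mathcal K_b(T_{i,j}-t)$, we have $\sum_j|W_j|\le C$ and $\int|W_j|\le C/J$. Hence $E\|\xi_i\|^2\le C/(Jb)=o(h^2)$, and the Cauchy–Schwarz inequality gives

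$$E\langle\xi_i,\nu\rangle^2\le\sigma^2E\sum_j\int|W_j|\int|W_j|\nu^2\le C/J.$$

The last bound is a Landau–Kolmogorov interpolation. For a unit tangent vector $u$, one of $\pm u$ is the initial velocity of a curve $\gamma:[0,c]\to\mathcal M$ with three bounded derivatives. To see this, take a ray in a chart, using half-space charts at the boundary. Apply $B$ to

$$2\rho\gamma'(0)=-3\gamma(0)+4\gamma(\rho)-\gamma(2\rho)+O(\rho^3),\qquad\rho=h^{1/3}.$$

This gives $\|Bu\|\le Ch^{2/3}$. Now integrate along a shortest geodesic from $x$ to $y$. ∎

On $\Omega_j$, we have $\hat X_j=X_j+\xi_j+o(h)$, and $X_j$ is independent of $\mathcal D_j$. Therefore,

$$\mathbb P(\|\hat X_j-a\|\le r\mid\mathcal D_j)\le Cr^d\quad\text{on }\Omega_j,\qquad a\in L^2,\ r\ge h/2. \tag{A.1}$$

If $a\in\mathcal M$ and $h/2\le r\le C$, the unconditional probability is at least $cr^d$, because $\xi_j=o_p(h)$. Apply Bernstein's inequality to the $O(h^{-d-1})$ balls whose centers form an $h/4$-net of $\mathcal M$ and whose radii are bounded multiples of $h/4$, starting from $h/2$. Since $nh^d\gtrsim n^{2/(d+2)}$, with probability tending to one,

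$$cnr^d\le\#\{j:\|\hat X_j-x\|\le r\}\le Cnr^d,\qquad x\in\mathcal M,\ h\le r\le\operatorname{diam}\mathcal M. \tag{A.2}$$

**Lemma 2.** *With probability tending to one, the following hold for every $i$. Some $x\in\mathcal M$ satisfies $\|\hat X_i-x\|\le2h$, and $\|N_x\hat\Phi_i\|\le C\theta$ for every such $x$. In addition, $\|N_{X_i}\tilde\Phi_i\|\le Ch^{2/3}$.*

*Proof. Passing to the population.* The neighborhood of $a=\hat X_i$ is cut out by the ball $A$ with center $a$ that passes through some $\hat X_{i'}$ and has radius $r\le h$. Tie-breaking only decides for which indices the boundary of $A$ is included, and affects no estimate below. Consider the bounded Hilbert-valued function

$$g(y)=\Big(1,\ \frac{y-a}h,\ \frac{y-a}h\otimes\frac{y-a}h\Big)1_A(y).$$

Fix $(i,i')$ and condition on these two curves. By (A.1) and Bernstein's inequality, $\sum_{j\ne i,i'}g(\hat X_j)$ is within $nh^{d+2/3}$ of its mean, except with probability $2\exp(-cnh^{d+4/3})=o(n^{-2})$. We may thus assume this for all pairs with $r\le h$.

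Let $(X,\hat X,\xi,\Omega,\mathcal D)$ be an independent copy of a uniformly chosen individual, and put $\mathcal A=\Omega\cap\{\hat X\in A\}$. The sum of $g$ over the neighborhood equals $nE\{g(\hat X)1_\Omega\}+O(nh^{d+2/3})$. Because $K_{\rm PCA}\ge cnh^d$, it follows that

$$\mathbb P(\mathcal A)\ge ch^d,\qquad\|\hat\Gamma_i-\Gamma\|\le Ch^{8/3},\qquad\text{where }\Gamma=\operatorname{Cov}(\hat X\mid\mathcal A). \tag{A.3}$$

Write $E_{\mathcal A}$ for expectation given $\mathcal A$. By (A.1) and (A.3),

$$E_{\mathcal A}\varphi(\xi)\le CE\varphi(\xi)\quad\text{for every }\varphi\ge0. \tag{A.4}$$

In particular, $E_{\mathcal A}\|\hat X-X\|=o(h)$, so some $x\in\mathcal M$ is within $2h$ of $a$. Fix any such $x$.

*Normal directions.* On $\Omega\cap\{\|X-x\|\le8h+2\|\xi\|\}$, which contains $\mathcal A$, Lemma 1 gives

$$\hat X=x+Bx+\xi+\Pi_x(X-x)+O(\varrho),\qquad\varrho=h^{5/3}+h^{2/3}\|\xi\|+\|\xi\|^2, \tag{A.5}$$

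and $E\varrho\le Ch^{5/3}$. For a unit vector $\nu\perp T_x\mathcal M$, (A.4) then yields

$$\|\Gamma\nu\|=\big\|E_{\mathcal A}\{\langle\nu,\hat X-x-Bx\rangle(\hat X-E_{\mathcal A}\hat X)\}\big\|\le Ch\,E(|\langle\nu,\xi\rangle|+\varrho)\le Ch^2\theta.$$

*Tangent directions.* Take a unit $u\in T_x\mathcal M$, a real $s$, and a constant $\varepsilon\in(0,1)$. The slab $\{y\in\mathcal M:\|y-x\|\le4h,\ |\langle u,y\rangle-s|\le2\varepsilon h\}$ has volume at most $C\varepsilon h^d$. Since $E_{\mathcal A}\|\hat X-X\|=o(h)$,

$$\mathbb P(|\langle u,\hat X\rangle-s|\le\varepsilon h\mid\mathcal A)\le C\varepsilon+o(1).$$

This is below $1/2$ for small $\varepsilon$, so $\langle u,\Gamma u\rangle\ge ch^2$.

*Conclusion.* By (A.3) and the min–max principle, the leading $d$ eigenvalues of $\hat\Gamma_i$ are at least $ch^2$. Also, $\|N_x\hat\Gamma_i\|\le Ch^2\theta$. Each leading eigenpair $(\hat\lambda,\hat\phi)$ thus satisfies

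$$N_x\hat\phi=\hat\lambda^{-1}N_x\hat\Gamma_i\hat\phi=O(\theta). \tag{A.6}$$

The true curves satisfy Lemma 1 with $B=0$ and $\xi_i=0$, and hence also (A.2). Their neighborhoods have radius at most $Ch$, because $K_{\rm PCA}\le Cnh^d$ by (A.2) for the smoothed curves. The same argument applies to them, with $Ch$ in place of $h$ and without the term $\langle\nu,\xi\rangle$. ∎

### Supplement B. Two geometric lemmas

Call two frames $\Psi$ and $\Phi$ *aligned* if $S=\Psi^*\Phi$ is symmetric and positive semidefinite. By the polar decomposition, this can be arranged by an orthogonal change of either frame. If, in addition, $\Phi$ spans $T_x\mathcal M$ and $\|N_x\Psi\|\le\vartheta$, then

$$0\le I-S\le I-S^2=\Psi^*N_x\Psi\le\vartheta^2I,\qquad\|\Psi-\Phi\|^2=2\|I-S\|\le2\vartheta^2. \tag{B.1}$$

**Lemma 3.** *Let $\gamma:[0,t]\to\mathcal M$ be a unit-speed shortest geodesic from $x$ to $y$. Let $\Phi(\cdot)$ be a parallel tangent frame along it, and put $v=t\,\Phi(0)^*\gamma'(0)$. Suppose that $\Psi_x$ and $\Psi_y$ are aligned with $\Phi(0)$ and $\Phi(t)$, respectively, and that $\|N_x\Psi_x\|,\|N_y\Psi_y\|\le\vartheta$. If $R$ minimizes $\|\Psi_x-\Psi_yR\|_{\rm F}$ over $\mathcal O(d)$, then*

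$$\|R-I\|\le C(\vartheta^2+\vartheta t+t^3),\qquad\|\Psi_y^*(y-x)-v\|\le Ct(\vartheta^2+t^2).$$

*In particular, taking $\vartheta=0$ gives $t\le\|y-x\|+Ct^3$.*

*Proof.* Parallelism means $\Phi'^*\Phi=0$. Differentiating gives $\Phi''^*\Phi=-\Phi'^*\Phi'$, so

$$\Phi(t)^*\Phi(s)=I-\tfrac12(t-s)^2\Phi'(s)^*\Phi'(s)+O(t^3),\qquad0\le s\le t.$$

By (B.1) and $\|\Phi'\|\le C$, both $\{\Psi_x-\Phi(0)\}^*\Phi(s)$ and $\{\Psi_y-\Phi(t)\}^*\Phi(s)$ are $O(\vartheta^2+\vartheta t)$. The second bound now follows from $y-x=t^{-1}\int_0^t\Phi(s)v\,ds$.

The first bound is trivial unless $t$ is small. In that case, the same estimates give $\Psi_y^*\Psi_x=H+\Delta$, where $H\ge I/2$ is symmetric and $\Delta=O(\vartheta^2+\vartheta t+t^3)$. Since $R$ maximizes $\operatorname{tr}\{R^T(H+\Delta)\}$,

$$\tfrac14\|R-I\|_{\rm F}^2\le\tfrac12\operatorname{tr}\{(R-I)H(R-I)^T\}=\operatorname{tr}\{(I-R)^TH\}\le\operatorname{tr}\{(R-I)^T\Delta\}.$$

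Hence $\|R-I\|_{\rm F}\le4\|\Delta\|_{\rm F}$. ∎

**Lemma 4.** *Let $\beta:[0,1]\to\mathcal M$ be piecewise smooth with constant speed $\Lambda\le C$, and let $L=d_g(\beta(0),\beta(1))$. For a parallel tangent frame $\Phi$ along $\beta$, define the unfolding $w(s)=\int_0^s\Phi^*\beta'$ and its chord $D=\|w(1)\|$. Then*

$$0\le\Lambda-D\le C(\Lambda-L).$$

*Proof.* Clearly $D\le\Lambda$. The function $\psi(s)=s\,w(1)-w(s)$ vanishes at $0$ and $1$, and

$$\|\psi(s)\|^2\le\int_0^1\|\psi'\|^2=\Lambda^2-D^2\le C(\Lambda-D).$$

For $0\le\tau\le c$, the path $\beta_\tau=\exp_\beta(\tau\Phi\psi)$, taken in $\mathcal M'$ if necessary, has the same endpoints as $\beta$. Its length is therefore at least $L$.

For fixed $s$, $\tau\mapsto\beta_\tau'(s)$ is a Jacobi field along a geodesic of speed $\|\psi(s)\|$. Its coordinates $y(\tau)$ in a parallel frame satisfy

$$y(0)=w'(s),\qquad\dot y(0)=\psi'(s)=w(1)-w'(s),\qquad\|\ddot y\|\le C\|\psi(s)\|^2\|y\|.$$

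Gronwall's inequality gives $\|y\|\le C$. By Taylor's formula,

$$\|\beta_\tau'(s)\|\le\|(1-\tau)w'(s)+\tau w(1)\|+C\tau^2(\Lambda-D)\le\Lambda-(\tau-C\tau^2)(\Lambda-D).$$

Integrate over $s$, and fix $\tau$ so small that $C\tau\le1/2$. Then $L\le\Lambda-\tau(\Lambda-D)/2$. ∎

### Supplement C. Proof of Theorem 1

We work on the event that (A.2) and the conclusions of Lemma 2 hold, and that the curves with indices $k,\ell,i,j$ are estimated to within $2h$. Its probability tends to one. For the last requirement, use Lemma 1 and the independence of these indices from the times and errors.

**Part (I).** Choose true tangent frames $\Phi_k$ and $\Phi_\ell$ aligned with $\hat\Phi_k$ and $\hat\Phi_\ell$. Choose $U_\ell$ so that $\tilde\Phi_\ell U_\ell$ is aligned with $\Phi_\ell$. The true transport has the matrix $\bar R=\Phi_\ell^*\mathcal P_{\ell,k}\Phi_k$. Lemma 3, applied to $\hat\Phi_k$ and $\hat\Phi_\ell\bar R$, and Young's inequality give

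$$\|\hat R_{\ell,k}-\bar R\|\le C(\theta^2+\theta h_g+h_g^3)\le C(\theta^{3/2}+h_g^3). \tag{C.1}$$

Write $u_k=\hat\Phi_k\alpha$ and $S=\hat\Phi_k^*\Phi_k$. By (B.1),

$$\|\alpha-\Phi_k^*u_k\|=\|(I-S)\alpha\|\le\|(I-S^2)\alpha\|\le\|N_{X_k}u_k\|\le\|u_k-u_{k0}\|.$$

This, and (B.1) for $\tilde\Phi_\ell U_\ell$, show that

$$\hat\Phi_k^*u_k=\Phi_k^*u_{k0}+O(h),\qquad(\tilde\Phi_\ell U_\ell)^*\mathcal P_{\ell,k}u_{k0}=\bar R\,\Phi_k^*u_{k0}+O(h^{4/3}).$$

Thus (3.1) holds with $R_0=U_\ell\bar R\hat R_{\ell,k}^T$, and (C.1) bounds $R_0-U_\ell$.

**Part (II).** Choose $x_s\in\mathcal M$ within $2h$ of $\hat X_{i_s}$, with $x_0=X_i$ and $x_m=X_j$. Put

$$t_s=d_g(x_{s-1},x_s),\qquad t=\max_st_s,\qquad\Lambda=\sum_st_s,\qquad L=d_g(X_i,X_j).$$

Let $\hat\Lambda$ be the length of the path in $G$. We have $L\le\Lambda\le mt$ and $\hat D\le\hat\Lambda\le\Lambda+4mh$. The hypothesis on the path also gives $L\le Cmh_g$. If $t\le C_0h$, then $L$ and $\hat D$ are both $O(mh)$, and (3.2) follows. We may therefore assume that $t>C_0h$, for a large constant $C_0$.

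*Step 1: the path is nearly shortest.* Take $s$ with $t_s=t$. For small $c$, every smoothed curve within $ct$ of $x_s$ is closer to $\hat X_{i_s}$ than its neighbor $\hat X_{i_{s-1}}$ is. The lower bound in (A.2) gives $K\ge cnt^d$.

By Lemma 2 and the upper bound in (A.2), there is a constant $c_0$ such that a ball of radius $r=c_0t$ about any smoothed curve contains at most $K$ curves. Here $c_0$ does not depend on $C_0$, which we take so large that $r\ge12h$. Thus, any two smoothed curves within distance $r$ are linked in $G$.

Cut a shortest geodesic from $X_i$ to $X_j$ into $\lceil2L/r\rceil$ equal arcs. Using (A.2), choose a smoothed curve within $2h$ of each division point, with $\hat X_i$ and $\hat X_j$ at the ends. Consecutive choices coincide or are linked, so

$$\hat\Lambda\le L+4h(2L/r+1)\le\min(L+Cmh,\ 2L+r/3). \tag{C.2}$$

Lemma 3 gives $\Lambda\le\hat\Lambda+4mh+Cmt^3$. Hence

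$$0\le\Lambda-L\le Cm(h+t^3). \tag{C.3}$$

Vertices two steps apart on the path are more than $r$ apart, since otherwise the middle vertex could be skipped. For $m\ge2$, this gives $\hat\Lambda\ge\lfloor m/2\rfloor r\ge mr/3$, and (C.2) yields $mr\le12L$. For $m=1$, we have $t=L$. In both cases,

$$\Lambda\le mt\le CL\le C,\qquad t\le Ch_g. \tag{C.4}$$

*Step 2: its unfolding is nearly straight.* Join the $x_s$ by shortest geodesics, and take a parallel tangent frame along the resulting polygon. Align each $\hat\Phi_{i_s}$ with this frame, which leaves $\hat D$ unchanged. In the parallel frame, the edges have coordinates $v_s=t_se_s$, and $\sum v_s=De$, where $e_s$ and $e$ are unit vectors and $D$ is the chord in Lemma 4.

Write the sum in (2.2) as $\sum Q_s\hat v_s$, where $Q_s$ is the product of orthogonal matrices. Lemmas 2 and 3 give

$$\|Q_s-I\|\le Cm(\theta^2+t^2),\qquad\|\hat v_s-v_s\|\le4h+Ct_s(\theta^2+t^2).$$

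The first error enters only through its square, because

$$0\le\Lambda-\Big\|\sum_sQ_sv_s\Big\|\le\sum_st_s(1-e^TQ_se_s)=\frac12\sum_st_s\|Q_se_s-e\|^2\le2(\Lambda-D)+\Lambda\max_s\|Q_s-I\|^2.$$

The last inequality uses $\sum t_s\|e_s-e\|^2=2(\Lambda-D)$. Lemma 4 and (C.3) now give

$$|\hat D-L|\le C\{m(h+t^3)+\Lambda(\theta^2+t^2)+\Lambda m^2(\theta^4+t^4)\}\le C(m^2h+mh_g^3+L\theta^2),$$

where we used (C.4) and $\theta^4\le Ch$. The reversed path satisfies the same bound, which proves (3.2).

Finally, since $L\le Cmh_g$,

$$L\theta^2\le Cmh_gh^{1/2}\le C(m^2h+h_g^2)\le C(m^2h+mh_g^3/L).$$

For fixed $i\ne j$, the variable $L$ is almost surely positive and does not depend on $n$. Thus $1/L=O_p(1)$, and (3.3) follows. ∎

### Supplement D. Proof of Proposition 1

By (C.1), it suffices to improve the tangent error at $X_k$ and $X_\ell$ from $O(\theta)$ to $O(h^{2/3})$. Under (a), this follows from the definition of $\theta$.

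Under (b), use the notation of the proof of Lemma 2, with $x=X_k$ or $X_\ell$. Put $W=\Pi_x(\hat X-a)$ and $V=N_x(\hat X-a)$. We claim that

$$\|E(W1_{\mathcal A}\mid\mathcal D)\|\le Ch^d\varrho. \tag{D.1}$$

This is trivial outside $\Omega$, and follows from (A.1) if $\varrho\ge h$. Otherwise $\|\xi\|\le h^{1/2}$, so the patch on which (A.5) holds avoids the boundary. On this patch, $z=\Pi_x(X-x)$ has a Lipschitz density, and $\hat X-a=z+y+O(\varrho)$. Here $y=x+Bx+\xi-a$ is fixed given $\mathcal D$.

Put $w=z+\Pi_xy$. The set $\{z:\|z+y\|\le r\}$ is a possibly empty disc centered at $w=0$. It is covered by the patch, because $\|z\|\le4h+\|\xi\|$ on it. We make three replacements in the expectation in (D.1).

1. Replacing $W$ by $w$ costs $Ch^d\varrho$, by (A.1).
2. Replacing $\mathcal A$ by the disc changes the domain only where $\|w\|\le Ch$ and $\|w\|^2$ lies in an interval of length $Ch\varrho$. In polar coordinates, the integral of $\|w\|$ over this shell is at most $Ch^d\varrho$.
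3. Replacing the density on the disc by a constant costs $Ch^{d+2}\le Ch^d\varrho$.

The remaining integral vanishes by symmetry, which proves (D.1).

Given $\mathcal D$, the vector $V$ has norm at most $h$ on $\mathcal A$, and varies there by at most $C\varrho$. Thus (A.1) and (D.1) give $\|E(V\otimes W\,1_{\mathcal A}\mid\mathcal D)\|\le Ch^{d+1}\varrho$. Averaging over $\mathcal D$ and dividing by $\mathbb P(\mathcal A)$, we obtain

$$\|N_x\Gamma\Pi_x\|=\|E_{\mathcal A}(V\otimes W)-E_{\mathcal A}V\otimes E_{\mathcal A}W\|\le Ch^{8/3}.$$

By (A.3), the same bound holds for $N_x\hat\Gamma_i\Pi_x$. Splitting $\hat\phi=\Pi_x\hat\phi+N_x\hat\phi$ in (A.6) gives $\|N_x\hat\phi\|\le Ch^{2/3}+C\theta\|N_x\hat\phi\|$. Since $\theta\to0$, the result follows. ∎

## References

Aamari, E. and Levrard, C. (2018). Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.* **59**, 923–971.

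Bernstein, M., de Silva, V., Langford, J. C. and Tenenbaum, J. B. (2000). Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University.

Budninskiy, M., Yin, G., Feng, L., Tong, Y. and Desbrun, M. (2019). Parallel transport unfolding: A connection-based manifold learning approach. *SIAM J. Appl. Algebra Geom.* **3**, 266–291.

Chen, D. and Müller, H.-G. (2012). Nonlinear manifold representations for functional data. *Ann. Statist.* **40**, 1–29.

Klassen, E. and Srivastava, A. (2006). Geodesics between 3D closed curves using path-straightening. In *Computer Vision – ECCV 2006*, 95–106. Springer.

Lim, U., Oberhauser, H. and Nanda, V. (2021). Tangent space and dimension estimation with the Wasserstein distance. *arXiv:2110.06357*.

Lin, Z. and Yao, F. (2020). Functional regression on the manifold with contamination. *Biometrika* **108**, 167–181.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

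Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Samir, C., Absil, P.-A., Srivastava, A. and Klassen, E. (2012). A gradient-descent method for curve fitting on Riemannian manifolds. *Found. Comput. Math.* **12**, 49–73.

Singer, A. and Wu, H.-T. (2012). Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.* **65**, 1067–1144.

Tan, R., Zang, Y. and Yin, G. (2024). Nonlinear dimension reduction for functional data with application to clustering. *Statist. Sinica* **34**, 1391–1412.

Tenenbaum, J. B., de Silva, V. and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* **290**, 2319–2323.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, H. (2026). Second-order steps, spectral accuracy: Discrete parallel transport of invariant subspaces. *arXiv:2610.34494*.
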